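# Weight Noise Tolerance Conferred by Node Noise Injection in Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a radial basis function (RBF) network, the objective function of multiplicative node noise injection equals the prediction error under multiplicative weight noise. One kind of noise can therefore be injected to gain tolerance to the other. This paper determines how far that principle extends. With one hidden layer, it holds up to a factor independent of the size of the network. For general feedforward networks, we show that Gaussian node noise converts weight noise into rare node faults. In a layered network of $n$ nodes, node noise of standard deviation $\sigma$ conceals weight noise of standard deviation up to order $\sigma^2/n$, whatever the depth, the weights, and the data. With skip connections, the threshold is $(\sigma/\sqrt n)^{q+1}$ up to a logarithmic factor, where $q$ is the largest number of parents of a node that lie on one path. For small $\sigma$, no independent multiplicative node noise of the same variance does better. It follows that layered networks with node noise need only logarithmically many significant bits per weight, and that their sample complexity is nearly linear in the number of weights at every depth.**

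***Index Terms*—Dropout, fault tolerance, finite precision, node noise injection, objective functions, weight noise.**

## I. Introduction

The weights of a trained network are never realized exactly. Analog devices fluctuate, and digital devices round. Common remedies are explicit regularization [3] and the injection of weight noise during training [9], [13].

Ho, Leung, and Sum [7] pointed out that the *objective function* of an injection algorithm need not be the *prediction error* of the faulty network (see also [8]). For RBF networks, they proved that injecting weight noise minimizes only the training error. They then proposed injecting multiplicative *node* noise, and proved that its objective function is exactly the prediction error under multiplicative *weight* noise. The same injection is now used in deep networks under the name Gaussian dropout [17]. Does it still protect the weights?

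The argument of [7] rests on each node having a single outgoing weight. In a deep network, one node multiplier is shared by many weights, and there are far more weight errors than injected variables. It is known that the two kinds of noise give the same distribution to a single weighted sum, but different joint distributions to a layer [11], [21]. Existing bounds on the effect of weight errors assume random weights [18], contain a product of layer norms [14], or depend on sensitivities that must be measured on the given network [1]. The opposite direction, from weight perturbations to input corruptions, is studied in [19]. The closest theoretical results are those of Maass and Orponen [12], who showed that analog noise limits computational power, and of Fatollah Pour and Ashtiani [5], who bounded the capacity of sigmoid networks with additive noise. To our knowledge, no earlier result derives tolerance to weight noise from multiplicative node noise for all weights of a deep network.

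This paper establishes the following.

A) With one hidden layer, the objective function bounds the prediction error up to a sharp factor that is independent of size. With two hidden layers, no such factor exists.

B) In any feedforward network with node noise, weight noise is equivalent to occasional node faults. For layered networks, our bound on the fault rate depends only on the two noise levels.

C) The objective function and the prediction error nearly agree whenever the weight noise is below an explicit threshold.

D) This threshold is optimal for small node noise, up to a constant for layered networks and up to a logarithmic factor in general.

E) The objective function on a training set controls the error on unseen data, with no factor of depth.

Results B–E concern networks in which the node noise remains present after training, as in randomized smoothing [4].

The injected noise plays two roles in the proofs. Noise on the parents of a node prevents its weighted sum from nearly cancelling, in the spirit of smoothed analysis [16]. Weight errors then change that sum by a small *relative* amount, which the node's own noise conceals.

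Section II defines the models, and Section III proves the results. Section IV compares the two kinds of noise, and Section V concludes. Two lemmas are proved in the Appendix.

## II. Networks and Noise Models

### A. Networks With Node Noise

A network is a directed acyclic graph with $n\ge2$ nodes, numbered so that parents precede their children. Given an input $\mathbf x$, each node $i<n$ forms a value $a_i$ and emits

$$h_i=\xi_i a_i .\tag{1}$$

Unless stated otherwise, the multipliers $\xi_i$ are independent $\mathcal N(1,\sigma^2)$ variables, independent of the data, with $0<\sigma\le1$. Node $n$ gives the output $f=\sum_j w_{nj}h_j$. Sums over $j$ run over the parents of the node concerned.

The nodes $i<n$ are of two kinds.

1) At a *fixed node*, $a_i$ is any Borel function of $\mathbf x$ and of the outputs of its parents. Inputs, constants, basis functions with fixed centers, products, and maxima are examples. A bias is a weight on a constant node.

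2) At a *weighted node*, $a_i=\varphi_i(\sum_j w_{ij}h_j)$, where the Borel function $\varphi_i$ satisfies

$$|\varphi_i((1+u)z)-\varphi_i(z)|\le|u|\,|\varphi_i(z)|\qquad\text{for all } z \text{ and } |u|\le\tfrac12 .\tag{2}$$

Condition (2) holds for the identity, the rectified linear unit (ReLU), the leaky ReLU, $\tanh$, and the step and sign functions. Any other activation can be written as a linear weighted node followed by a fixed node, which amounts to injecting noise both before and after it.

Let $k$ be the largest number of parents of a weighted node or of the output. The *span* $q\ge1$ is the largest number of parents of one such node that lie on a common directed path. A layered network has $q=1$ at every depth. A network in which each layer reads all earlier layers has span equal to its depth.

### B. Weight Noise

In the *perturbed network*, each $w_{ij}$ is replaced by $(1+\beta_{ij})w_{ij}$. The array $\boldsymbol\beta$ is independent of the data and of the node noise. It has *level* $\delta$ if

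$$\mathbb E\Big(\sum_j\beta_{ij}t_j\Big)^2\le\delta^2\sum_j t_j^2\qquad\text{for every } i \text{ and every real vector } \mathbf t.\tag{3}$$

Independent zero mean errors of variance at most $\delta^2$ have level $\delta$. Arbitrary errors with $|\beta_{ij}|\le\tau$, random or not, have level $\tau\sqrt k$. Condition (3) allows dependence between different nodes, so it also covers weights shared among nodes.

### C. Objective Function and Prediction Error

For a loss $\ell$, online node noise injection is the recursion

$$\mathbf w_{t+1}=\mathbf w_t-\mu_t\nabla_{\mathbf w}\,\ell\big(y_t-f(\mathbf x_t,\mathbf w_t,\boldsymbol\xi_t)\big).\tag{4}$$

Whenever differentiation and expectation can be interchanged, its mean update is a gradient step on the first of the two functions

$$\mathcal L(\mathbf w)=\mathbb E\,\ell(y-f),\qquad \mathcal E(\mathbf w)=\mathbb E\,\ell(y-\tilde f).\tag{5}$$

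Here $\tilde f$ is the output of the perturbed network. We call $\mathcal L$ the objective function and $\mathcal E$ the prediction error. The distribution of $(\mathbf x,y)$ is arbitrary. Except in Section III-A, the loss is the truncated square $\ell(e)=\min\{1,e^2\}$, and $\tilde f$ includes the node noise.

Our upper bounds hold for every $\mathbf w$. They therefore apply to every iterate of (4), whether or not the iterates converge.

## III. Main Results

Consider any values $\mathbf h$ of the node outputs. For a weighted node, let $z_i=\sum_jw_{ij}h_j$. For the output, let $z_n=\sum_jw_{nj}h_j-y$. In both cases, define

$$\Delta_i=\sum_j\beta_{ij}w_{ij}h_j,\qquad X_i=\min\Big\{1,\frac{|\Delta_i|}{\sigma|z_i|}\Big\},\tag{6}$$

with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. Thus $X_i$ measures the relative error at node $i$ in units of the node noise. We also write

$$v=\frac{5^q\,k^{(q-1)/2}\,\delta}{\sigma^{q+1}},\qquad \lambda=1+\max\{0,\log(1/v)\}.\tag{7}$$

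For a layered network, $v=5\delta/\sigma^2$. The next two lemmas express the two roles of the injected noise.

*Lemma 1:* Let $\boldsymbol\beta$ have level $\delta$. Suppose that $\mathbf h$ is generated by the unperturbed network. Then

$$\mathbb EX_i\le qv\lambda^{q},\qquad \mathbb EX_i^2\le2qv\lambda^{q-1}.\tag{8}$$

The same holds if $\mathbf h$ is generated by the perturbed network and the rows $\boldsymbol\beta_i=(\beta_{ij})_j$ are independent.

*Lemma 2:* If $X_i\le1/2$ at a weighted node, then $\varphi_i(z_i+\Delta_i)=\rho_i\varphi_i(z_i)$ for a number $\rho_i>0$ such that

$$\mathrm{KL}\big(\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(\rho_i,\rho_i^2\sigma^2)\big)\le6X_i^2,\tag{9}$$

where KL is the Kullback–Leibler divergence.

### A. One Hidden Layer

We first treat a case that needs neither lemma. Let

$$f=\sum_i c_i\,\phi_i(\mathbf w_i\otimes\mathbf x),$$

where $\otimes$ is the elementwise product and the $\phi_i$ are arbitrary Borel functions. The input may have constant entries.

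All weights, including the $c_i$, suffer independent and identically distributed relative errors $\beta$ of mean zero and variance $\delta^2>0$. During training, each input is multiplied by an independent copy of $1+\beta$, and each hidden output by an independent variable of mean one and variance $\sigma^2>0$. No Gaussian assumption is made, and the hidden outputs are assumed square integrable.

Let $\mathcal L_2$ be the mean square error under this node noise. Let $\mathcal E_2$ be the mean square error under the weight noise *alone*.

*Theorem 1:* With one hidden layer,

$$\mathcal E_2\le\max\Big\{1,\frac{1+\delta^2}{\sigma^2}\Big\}\,\mathcal L_2 .\tag{10}$$

The factor cannot be reduced if $\beta$ has no atoms. For ReLU networks with two hidden layers, $\mathcal E_2/\mathcal L_2$ is unbounded.

*Proof:* Fix $(\mathbf x,y)$. As in [11] and [21], each $\phi_i$ has the same marginal distribution under both kinds of noise. Let $m_i$ and $s_i$ be its first two moments. Under weight noise, the hidden nodes are independent, so the error is

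$$\Big(y-\sum_ic_im_i\Big)^2+\sum_ic_i^2\big[(1+\delta^2)s_i-m_i^2\big].$$

Under node noise, conditioning on the input multipliers shows that the error is

$$\mathbb E\Big(y-\sum_ic_i\phi_i\Big)^2+\sigma^2\sum_ic_i^2s_i\;\ge\;\Big(y-\sum_ic_im_i\Big)^2+\sigma^2\sum_ic_i^2s_i .$$

Comparing terms gives (10).

The zero network attains the factor one. For the other factor, take $x=y=1$, unit weights, and the indicators of $m$ intervals that partition the line and are equally likely for $1+\beta$. Then $\mathcal L_2=\sigma^2$ and $\mathcal E_2=1+\delta^2-1/m$.

For the last claim, take the target zero and two inputs equal to one, with noisy values $h_1,h_2$. The first hidden layer has $m$ ReLU nodes with input $Z=h_1-h_2$ and $m$ with input $-Z$. Let $A$ and $D$ be the average outputs of these two groups. The second has $m$ ReLU nodes with input $A$ and $m$ with input $A-D$. The output is the average of the former group minus that of the latter.

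Let $m\to\infty$, with all limits in mean square. Under node noise, $A\to Z_+$ and $A-D\to Z$, so the output tends to zero. Under weight noise, the first-layer outputs are independent, with common mean $c=\mathbb E(\beta-\beta')_+>0$, where $\beta'$ is an independent copy of $\beta$. The second-layer inputs tend to $c$ and $0$, so the output tends to $c$. Hence $\mathcal L_2\to0$ and $\mathcal E_2\to c^2$. Q.E.D.

For rescaled faults of rate $p$, we have $\delta^2=\sigma^2=p/(1-p)$. With one hidden layer, the DropConnect objective [20] is therefore at most $1/p$ times the objective of dropout applied to the inputs and hidden nodes.

### B. Conversion of Weight Noise Into Node Faults

Weight noise disturbs every weighted node slightly. The next theorem shows that, in the presence of node noise, one may instead regard most nodes as entirely undisturbed.

*Theorem 2:* Let $\boldsymbol\beta$ have level $\delta$ and independent rows, and let $\tilde{\mathbf h}$ be the outputs of the perturbed network. On a suitable probability space, there are independent $\mathcal N(1,\sigma^2)$ variables $\xi_i'$, independent of $(\mathbf x,y,\boldsymbol\beta)$, with the following properties. At every fixed node, $\xi_i'=\xi_i$. At every weighted node,

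$$\Pr\Big\{\tilde h_i\ne\xi_i'\,\varphi_i\Big(\sum_jw_{ij}\tilde h_j\Big)\Big\}\le2qv\lambda^q .\tag{11}$$

*Proof:* Draw $(\mathbf x,y,\boldsymbol\beta)$ first, and then the pairs $(\xi_i,\xi_i')$ in the order of the nodes. Given the past, each member of a pair will have the law $\mathcal N(1,\sigma^2)$. Both sequences then have the required joint law.

The number $X_i$, computed from $\tilde{\mathbf h}$, is determined by the past. At a weighted node with $X_i\le1/2$, use a maximal coupling of $\rho_i\xi_i$ and $\xi_i'$. By Lemma 2 and Pinsker's inequality, they differ with conditional probability at most $\sqrt3X_i$. When they agree,

$$\tilde h_i=\xi_i\rho_i\varphi_i(z_i)=\xi_i'\varphi_i(z_i).$$

In all other cases, put $\xi_i'=\xi_i$. The event in (11) then always has conditional probability at most $2X_i$, and Lemma 1 completes the proof. Q.E.D.

The perturbed network is thus the trained network, with its exact weights and its usual node noise, in which some weighted nodes emit wrong values. For a layered network with $\delta\le\sigma^2/5$, the expected fraction of these nodes is

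$$O\Big(\frac{\delta}{\sigma^2}\log\frac{\sigma^2}{\delta}\Big).$$

This bound does not depend on the size, depth, fan-in, or weights. The faults may depend on one another and on the signals.

### C. Prediction Error at Any Depth

Let $P$ and $\tilde P$ be the joint laws of $(\mathbf x,y,\boldsymbol\beta,\mathbf h)$ when $\mathbf h$ is generated by the unperturbed and the perturbed network, respectively. The Hellinger distance is defined by $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequality $H^2\le\mathrm{KL}$, and the following consequence of the triangle inequality in $L^2$:

$$\big|\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_Qg}\big|\le H(P,Q)\qquad\text{for }0\le g\le1 .\tag{12}$$

*Theorem 3:* For every network, every weight vector, every data distribution, and every weight noise of level $\delta$,

$$\max\Big\{H(P,\tilde P),\ \big|\sqrt{\mathcal E}-\sqrt{\mathcal L}\big|\Big\}\le15\sqrt{qnv\lambda^{q-1}} .\tag{13}$$

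In particular, a layered network of any depth satisfies

$$\big|\sqrt{\mathcal E}-\sqrt{\mathcal L}\big|\le34\sqrt{n\delta/\sigma^2}.\tag{14}$$

*Proof:* Let $\Theta=\sum_i\mathbb E_PX_i^2$, where the sum runs over the weighted nodes and the output. By Lemma 1, $\Theta\le2qnv\lambda^{q-1}$.

Define an intermediate network in which a weighted node uses its perturbed weights if $X_i\le1/2$, and its exact weights otherwise. This is well defined because $X_i$ depends only on $\boldsymbol\beta$ and on earlier outputs. Let $\bar P$ be the resulting joint law. The chain rule for KL and Lemma 2 give

$$H(P,\bar P)^2\le\mathrm{KL}(P\|\bar P)\le6\Theta .\tag{15}$$

Let $\mathcal B$ be the event that $X_i>1/2$ at some weighted node. Markov's inequality gives $P(\mathcal B)\le4\Theta$. By (12) and (15),

$$\bar P(\mathcal B)\le(2+\sqrt6)^2\Theta\le20\Theta .$$

When the intermediate and the perturbed network are run with the same random variables, they agree before the first weighted node with $X_i>1/2$. Hence $\bar P$ and $\tilde P$ coincide outside $\mathcal B$ and give it the same mass. It follows that $H(\bar P,\tilde P)^2\le40\Theta$, and so

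$$H(P,\tilde P)\le(\sqrt6+\sqrt{40})\sqrt\Theta\le9\sqrt\Theta .\tag{16}$$

It remains to include the output weights. Put $g=\min\{1,|z_n|\}$ and $\tilde g=\min\{1,|z_n+\Delta_n|\}$. Then $\mathcal L=\mathbb E_Pg^2$ and $\mathcal E=\mathbb E_{\tilde P}\tilde g^2$. If $|z_n|<1$, then $|\tilde g-g|\le|\Delta_n|$. If $|z_n|\ge1$, then $1-|\Delta_n|/|z_n|\le\tilde g\le g=1$. In both cases, $|\tilde g-g|\le X_n$. Minkowski's inequality and (12) now give

$$\big|\sqrt{\mathcal E}-\sqrt{\mathcal L}\big|\le H(P,\tilde P)+\sqrt{\mathbb E_PX_n^2}\le10\sqrt\Theta .$$

This proves (13), and (14) is the case $q=1$. Q.E.D.

Step (16) is a form of the approximate chain rule for the Hellinger distance [10]. Since the bound concerns the joint law of all nodes, it also applies to any bounded function of them, such as the error rate of a sign node.

For fixed $q$, Theorem 3 and $k\le n$ show that the two errors differ by at most any given $\varepsilon$ once

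$$\delta\le c(q,\varepsilon)\,\frac{(\sigma/\sqrt n)^{q+1}}{(\log n)^{q-1}} .\tag{17}$$

### D. Optimality of the Threshold

Call a node noise *$\sigma$-admissible* if its multipliers are independent, with mean one and variance at most $\sigma^2$. Their laws may differ from node to node. Gaussian noise, rescaled node faults, and the absence of noise are all included.

*Theorem 4:* For every $q\ge1$ and $\varepsilon>0$, there are $\sigma_0,C_0>0$ such that the following holds. If $\sigma\le\sigma_0$, $n\ge C_0$, and

$$C_0(\sigma/\sqrt n)^{q+1}\le\delta\le\sigma,$$

then some ReLU network with at most $n$ nodes and span at most $q$ has these properties under every $\sigma$-admissible node noise.

a) With exact weights, its output is zero with probability at least $1-\varepsilon$.

b) With independent $\mathcal N(0,\delta^2)$ relative weight errors, its output is at least one with probability at least $1-\varepsilon$.

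c) The conclusion of b) also holds for a fixed perturbation with $|\beta_{ij}|\le C_0\delta/\sqrt n$.

For $q=1$, the network has two hidden layers.

*Proof:* The network shrinks a noisy signal, locates it among many thresholds, and checks whether two identical nodes near it agree.

Let $B\ge100$ be a constant to be chosen last. Call an event *rare* if its probability is at most $C/B$, where $C$ always denotes a constant depending only on $q$. Set $\sigma_0=B^{-4}$ and $C_0=B^3(40q)^{q+1}$, and define

$$r=\Big\lfloor\frac n{20q}\Big\rfloor,\quad \gamma=\frac{\delta}{B^2\sigma},\quad\kappa=B\sigma\gamma=\frac\delta B,\quad m=\min\{r,\lfloor1/\gamma\rfloor\},\quad\omega=\frac{\sigma^q}{r^{(q-1)/2}} .$$

We have $r\gamma\ge C_0B^{-2}(r/n)^{(q+1)/2}\omega\ge B\omega$. Since $\gamma\le B^{-2}$, we also have $\gamma\lfloor1/\gamma\rfloor\ge1/2\ge B\omega$. Therefore

$$m\ge100,\qquad B\omega\le m\gamma\le1,\qquad\delta\le\gamma/B^2 .\tag{18}$$

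*Step 1: Construction.* Take $2r+2$ constant nodes of value one, with outputs $\xi_0,\xi_1,\dots,\xi_{2r},\xi_*$. Put

$$Z_1=r^{-1/2}\sum_{j=1}^r(\xi_j-\xi_{r+j}).$$

For $l=1,\dots,q-1$, add $r$ ReLU nodes with input $Z_l$ and $r$ with input $-Z_l$. Call their outputs $h^+_{lj}$ and $h^-_{lj}$, and put

$$Z_{l+1}=Z_l-\frac1r\sum_{j=1}^r(h^+_{lj}-h^-_{lj}),\qquad Z=Z_q .$$

Each stage cancels what the preceding stages left, as in feedback coding [15]. The $Z_l$ are linear forms in node outputs, and every node that reads one has its own copy of the weights.

For each integer $j$ with $|j|\le m$, add two ReLU nodes, called *comparators*, with the same input $u_j=Z-j\gamma\xi_0$. Call their outputs $A_j$ and $A_j'$. Add also two ReLU nodes, called *detectors*, with inputs

$$\pm(A_j-A_j')-G_j-\kappa\xi_*,\qquad G_j=\sum_{j+3\le j'\le m}A_{j'} .\tag{19}$$

The output is $2/\kappa$ times the sum of all detector outputs. There are at most $2qr+8r+7\le n$ nodes, and the span is at most $q$.

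Let $\mathcal G$ be the event that $|\xi_0-1|\le1/2$, $|\xi_*-1|\le1/2$, and $|Z|\le m\gamma/4$. On $\mathcal G$, put $\gamma'=\gamma\xi_0$ and $J=\lfloor Z/\gamma'\rfloor$. Then $|J|\le m/2+1$ and

$$s\gamma'\le u_{J-s}<(s+1)\gamma'\qquad\text{whenever }|J-s|\le m .\tag{20}$$

*Step 2: Proof of a).* With exact weights, $Z_{l+1}=Z_l(1-\bar\xi_l)$, where $\bar\xi_l$ averages the $r$ multipliers on the active side of stage $l$. Hence $\mathbb EZ^2\le2\omega^2$, and failure of $\mathcal G$ is rare by (18). Condition on the outputs of the constant nodes and of the stages, and assume $\mathcal G$.

If $j>J$, the inputs (19) equal $-\kappa\xi_*<0$.

If $j=J-s$ with $0\le s\le3$, then $\mathbb E(A_j-A_j')^2\le72\kappa^2/B^2$. Also, $G_j$ is either $0$ or $A_J$. Outside a rare event, $|A_j-A_j'|\le\kappa/2$ and $G_j\ge0$, so the inputs (19) are nonpositive.

Now let $j=J-s$ with $s\ge4$, and put $b_s=\gamma'(s+1)^2/50$. By (20) and Chebyshev's inequality,

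$$\Pr\{|A_{J-s}-A'_{J-s}|>b_s\text{ for some }s\ge4\}\le C\sigma^2\sum_{s\ge4}(s+1)^{-2}.$$

The sum $G_{J-s}=\sum_{t=0}^{s-3}A_{J-t}$ has mean at least $\gamma'(s-3)(s-2)/2\ge2b_s$. The Hájek–Rényi inequality [6] states that independent centered variables $Y_t$ and positive nondecreasing numbers $d_t$ satisfy

$$\Pr\{|Y_0+\dots+Y_t|\ge d_t\text{ for some }t\}\le\sum_t\operatorname{Var}(Y_t)/d_t^2 .$$

Apply it to $Y_t=A_{J-t}-u_{J-t}$ and $d_t=b_{t+3}$. Since $\operatorname{Var}(Y_t)\le\sigma^2(t+1)^2\gamma'^2$, the right side is at most $C\sigma^2$. Outside a rare event, therefore,

$$G_{J-s}\ge b_s\ge|A_{J-s}-A'_{J-s}|\qquad\text{for all }s\ge4.$$

Every detector then emits zero.

*Step 3: The comparators in case b).* We now evaluate the forms $Z_l$ and $u_j$, with their exact coefficients, on the outputs of the perturbed network. Let $R_l^2$ be the sum of the squares of the terms of $Z_l$. A node that should receive $\pm Z_l$ receives $\pm Z_l+\delta R_lg$, where $g$ is a fresh standard normal variable. The ReLU is 1-Lipschitz, so the $L^2$ norms satisfy

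$$\|Z_{l+1}\|_2\le\frac\sigma{\sqrt r}\|Z_l\|_2+C\delta\|R_l\|_2,\qquad\|R_{l+1}\|_2\le C(\|R_l\|_2+\|Z_l\|_2).$$

Starting from $\|Z_1\|_2\le\sqrt2\sigma$ and $\|R_1\|_2\le2$, we obtain $\|R_q\|_2\le C$ and $\|Z\|_2\le C(\omega+\delta)\le Cm\gamma/B$. Moreover, $R_q\ge R_1\ge r^{-1}\sum_{j=1}^r\xi_j$. Outside a rare event, $\mathcal G$ holds and $1/2\le R_q\le B$.

Condition as in Step 2. The input errors $e_j,e_j'$ of the comparators are independent centered Gaussian variables. By (18), their variances satisfy

$$\delta^2/4\le\delta^2(R_q^2+j^2\gamma'^2)\le8\gamma'^2/B^2 .$$

By (20), $u_{J+t}<-(t-1)\gamma'$ for $t\ge2$. Summing Chebyshev's inequality over $t$ shows that all these $A_{J+t}$ vanish outside a rare event. For $j=J-1$, we also have, outside a rare event,

$$|e_j|<\gamma',\qquad|e_j'|<\gamma',\qquad|e_j-e_j'|\ge12\kappa .\tag{21}$$

The last inequality holds because $e_j-e_j'$ has a density bounded by $1/\delta$.

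*Step 4: The comparators in case c).* In every comparator $A_j'$, multiply the weights on $\xi_1,\dots,\xi_r$ by $1+\delta/\sqrt r$. Leave all other weights exact. Failure of $\mathcal G$ is rare by Step 2, and on $\mathcal G$ we have $A_{J+t}=0$ for $t\ge2$. Here $e_j=0$ and $e_j'=\delta r^{-1}\sum_{i=1}^r\xi_i$, which lies in $[\delta/2,3\delta/2]$ outside a rare event. Thus (21) holds again.

*Step 5: The output in both cases.* Take $j=J-1$. All terms of $G_j$ vanish. By (20) and (21), both comparator inputs lie in $(0,3\gamma')$.

Each remaining term of (19) carries a factor $(1+\beta)\xi$ of mean one and variance at most $3\sigma^2$. Outside a rare event, the six such factors in the two detectors are within $B\sigma$ of one. The detector inputs then differ from $\pm(e_j-e_j')$ by at most $6B\sigma\gamma'+2\kappa\le11\kappa$. By (21), one of them is at least $\kappa$.

Let $\Sigma\ge\kappa$ be the sum of the nonnegative values of all detectors before their own noise. Given these values, $\kappa\tilde f/2$ has mean $\Sigma$ and variance at most $3\sigma^2\Sigma^2$. Hence $\tilde f\ge1$ outside a rare event.

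A bounded number of rare events have been excluded. Choosing $B$ large makes their total probability at most $\varepsilon$. Q.E.D.

With target zero, this network has $\mathcal L\le\varepsilon$ and $\mathcal E\ge1-\varepsilon$. The admissible noises in a) and b) may differ, so it does not help to use one during training and another afterwards. The construction can also be placed beside any other network, changing its objective function by at most $\varepsilon$.

### E. Error on Unseen Data

Let $\mathcal D$ consist of $N$ independent samples of $(\mathbf x,y)$, and let $\mathcal L(\mathbf w|\mathcal D)$ be the objective function for their empirical distribution.

*Theorem 5:* Suppose that the network has $W$ adjustable weights, each either zero or of magnitude in $[e^{-R},e^R]$, where $R\ge2$. With probability at least $1-\eta$, all such $\mathbf w$ satisfy

$$|\mathcal L(\mathbf w)-\mathcal L(\mathbf w|\mathcal D)|\le C\sqrt{\frac{W[q\log(n/\sigma)+\log(NR)]+\log(1/\eta)}N},\tag{22}$$

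where $C$ is an absolute constant.

*Proof:* Round the logarithm of each nonzero magnitude to the nearest multiple of $\tau\le1$. This is a fixed perturbation of level $\tau\sqrt k$, for which $v\le\tau(5\sqrt n/\sigma)^{q+1}$. When $v\le1$, we have $v\lambda^{q-1}\le(2q)^q\sqrt v$.

Choose $\log(1/\tau)=C_1[q\log(n/\sigma)+\log N]$ with a large absolute constant $C_1$. Since $q\le n$, Theorem 3 shows that the rounding changes both $\mathcal L(\mathbf w)$ and $\mathcal L(\mathbf w|\mathcal D)$ by at most $N^{-1/2}$.

There are at most $(4R/\tau+5)^W$ rounded vectors. For each of them, $\mathcal L(\mathbf w|\mathcal D)$ is an average of $N$ independent variables in $[0,1]$. Hoeffding's inequality and a union bound give (22). Q.E.D.

For layered networks, the depth enters (22) only through $\log n$, and the range of the weights only through a double logarithm. By comparison, the VC dimension of noiseless ReLU networks can be as large as a constant times $W$ times the depth [2]. Theorems 3 and 5 together bound the error under weight noise on unseen data in terms of the function that (4) minimizes.

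## IV. Node Noise Versus Weight Noise

Table I lists the weight noise against which node noise protects every network of a given class. The last two rows are for small $\sigma$, with the node noise retained after training. For fixed worst case relative errors, Theorem 3 and Theorem 4c) show that the entries in these rows are divided by $\sqrt n$.

**TABLE I. Weight Noise Covered by Node Noise of Standard Deviation $\sigma$**

| Networks | Weight noise covered | Source |
|---|---|---|
| RBF with fixed centers | $\delta=\sigma$, with equal errors | [7] |
| One hidden layer | Any $\delta$ matched on the inputs, with the factor in (10) | Theorem 1 |
| Layered, two or more hidden layers | $\delta$ of order $\sigma^2/n$ | Theorems 3 and 4 |
| Span $q$ | $\delta$ of order $(\sigma/\sqrt n)^{q+1}$, up to $(\log n)^{q-1}$ | Theorems 3 and 4 |

For a given number of nodes, layers beyond the second do not lower the threshold. Skip connections do, because they allow later nodes to cancel the noise of earlier ones.

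Finite precision is a special case of weight noise. Independent unbiased rounding to floating point numbers with $b$ fraction bits, and no restriction on the exponent, has level $2^{-b}$. By (14),

$$b\ge\log_2\frac{n}{\sigma^2\varepsilon^2}+11$$

bits preserve the root error $\sqrt{\mathcal L}$ of any layered network to within $\varepsilon$. For rounding to the nearest number, $\frac12\log_2k$ further bits suffice.

Two assumptions of Theorem 3 cannot be dropped.

1) Gaussian noise cannot be replaced by node faults. Under faults of rate $p$, take two equal constant nodes, the output $M(h_1-h_2)$, and target zero. Then $\mathcal L\le2p$ for all $M$. Under Gaussian weight noise of any positive variance, $\mathcal E\to1-p^2$ as $M\to\infty$.

2) The node noise cannot be switched off after training. A fixed node that tests whether two equal constant nodes agree has value zero with Gaussian noise and value one without it.

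Theorem 4 concerns noise that is drawn without reference to the signals. Additive noise of variance $\delta^2\sum_jw_{ij}^2h_j^2$ at each weighted sum reproduces independent Gaussian weight noise exactly [11], and lies outside that theorem.

## V. Conclusion

The protection that node noise gives against weight noise, first found for RBF networks, extends to general feedforward networks without any bound on their weights. With one hidden layer it is independent of size. Beyond that, it is governed by the number of nodes and the span, through the threshold $(\sigma/\sqrt n)^{q+1}$.

Two questions remain open. For $q\ge2$, the upper and lower bounds differ by $(\log n)^{q-1}$. Also, Theorem 4 shows that the objective function cannot exclude fragile networks, but it does not show that training finds them. The weights actually reached by (4) may tolerate much more noise.

## Appendix

*Proof of Lemma 1:*

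*Step 1: One layer of parents.* Fix $z\in\mathbb R$ and a vector $\mathbf c$ with at most $k$ entries. Put $Z=z+\sum_jc_j\xi_j$ and $T=\|\mathbf c\otimes\boldsymbol\xi\|$. We claim that, for all $t>0$,

$$\Pr\Big\{\frac T{|Z|}>t\Big\}\le\frac5{\sigma t},\qquad\Pr\Big\{\frac{|z|}{|Z|}>t\Big\}\le\frac{5\sqrt k}{\sigma t}.\tag{23}$$

Both bounds are immediate if $\mathbf c=\mathbf 0$.

For the first, rescale so that $\|\mathbf c\|=1$. Write $\boldsymbol\xi=\mathbf 1+\sigma(g\mathbf c+\mathbf b)$, where $g$ is standard normal and $\mathbf b$ is the independent Gaussian component orthogonal to $\mathbf c$. Then $Z=\sigma(g-g_0)$ for a constant $g_0$. Also $T\le Y+|g|$, where $Y=1+\|\mathbf c\otimes\mathbf b\|$ is independent of $g$ and $\mathbb EY\le2$.

If $s\le|g|<s+1$ and $T>t|Z|$, then $g$ lies in an interval about $g_0$ of length $2(Y+s+1)/(\sigma t)$. Summing over the integers $s\ge0$ bounds the probability by

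$$\frac{2}{\sqrt{2\pi}\,\sigma t}\sum_{s\ge0}(s+3)e^{-s^2/2}<\frac5{\sigma t}.$$

For the second bound, we may assume that $z\ne0$ and $t\ge4$. If $\|\mathbf c\|\ge|z|/(2\sqrt k)$, the density of $Z$ is at most $\sqrt k/(\sigma|z|)$, and the bound follows. Otherwise $|\mathbb EZ|\ge|z|/2$, so the interval $[-|z|/t,|z|/t]$ lies at distance at least $|z|/4$ from the mean. A Gaussian density at distance $d$ from its mean is at most $1/(d\sqrt{2\pi e})\le1/(4d)$. The probability is therefore at most $2/t$.

*Step 2: Several layers of parents.* Fix a weighted node or the output, and call it $i$. Place a parent $j$ in the class $I_l$ if $l$ is the largest number of parents of $i$ on a directed path ending at $j$. The classes $I_1,\dots,I_q$ partition the parents, and some may be empty.

Let $\mathcal F_l$ be generated by $(\mathbf x,y,\boldsymbol\beta)$ and by all multipliers except those of $I_{l+1},\dots,I_q$. If $j\in I_l$, every parent of $i$ that is a proper ancestor of $j$ belongs to an earlier class. Hence $a_j$ is $\mathcal F_{l-1}$-measurable, in both the perturbed and the unperturbed network. The multipliers of $I_l$ are independent of $\mathcal F_{l-1}$.

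Let $S_0=-y$ for the output and $S_0=0$ otherwise. Put

$$S_l=S_{l-1}+\sum_{j\in I_l}w_{ij}h_j,\qquad T_l^2=\sum_{j\in I_l}(w_{ij}h_j)^2 .$$

Then $S_q=z_i$. By (23), the ratios on the right below are almost surely finite, and so

$$\frac{T_l}{|z_i|}=\frac{T_l}{|S_l|}\prod_{l'=l+1}^q\frac{|S_{l'-1}|}{|S_{l'}|}\qquad\text{almost surely.}\tag{24}$$

Let $U_1,U_2,\dots$ be uniform on $(0,1)$ and independent of one another and of everything else. Put $\Pi_d=U_1\cdots U_d$. By (23), each factor in (24) is stochastically dominated, given the preceding $\sigma$-field, by $K/U_1$. Here $K=5/\sigma$ for the first factor and $K=5\sqrt k/\sigma$ for the others. Replace the factors by independent variables of this form, beginning with the last. Since these variables exceed one, further factors may be added. We conclude that

$$V_l:=\frac{\delta T_l}{\sigma|z_i|}\quad\text{is stochastically dominated by}\quad\frac v{\Pi_q}.\tag{25}$$

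*Step 3: Averaging over the weight noise.* Under either hypothesis of the lemma, $\boldsymbol\beta_i$ is independent of the data and the parents' outputs taken together. By (3) and Jensen's inequality, the conditional expectation of $X_i^2$ is at most $\min\{1,\sum_lV_l^2\}$. That of $X_i$ is at most $\min\{1,\sum_lV_l\}$. Hence (25) gives

$$\mathbb EX_i\le q\,\mathbb E\min\{1,v/\Pi_q\}=q\Pr\{\Pi_{q+1}\le v\},$$

$$\mathbb EX_i^2\le q\,\mathbb E\min\{1,v^2/\Pi_q^2\}=q\Pr\{\Pi_q\le v\,U_{q+1}^{-1/2}\}.$$

Since $-\log\Pi_d$ has a gamma distribution, for $0<s\le1$ we have

$$\Pr\{\Pi_d\le s\}=s\sum_{j<d}\frac{\log^j(1/s)}{j!}\le s\big(1+\log(1/s)\big)^{d-1}.$$

Thus $\Pr\{\Pi_d\le s\}\le s\lambda^{d-1}$ for every $s\ge v$. Together with $\mathbb EU_{q+1}^{-1/2}=2$, this proves (8). Q.E.D.

*Proof of Lemma 2:* Write $\Delta_i=uz_i$ with $|u|=\sigma X_i\le1/2$. By (2), $\varphi_i(z_i+\Delta_i)=\rho\,\varphi_i(z_i)$ with $|\rho-1|\le|u|$, where we take $\rho=1$ if $\varphi_i(z_i)=0$. Using $\log\rho\le\rho-1$ and $\rho\ge1/2$, the divergence in (9) is

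$$\log\rho+\frac{1-\rho^2}{2\rho^2}+\frac{(\rho-1)^2}{2\rho^2\sigma^2}\le(\rho-1)^2\Big(\frac{2\rho+1}{2\rho^2}+\frac1{2\rho^2\sigma^2}\Big)\le u^2\Big(4+\frac2{\sigma^2}\Big)\le6X_i^2 .$$

Q.E.D.
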